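# Length bias is the critical case for optimal bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimation from size-biased data gives very large weights to observations near the origin, and the available theory of bandwidth selection controls them through inverse moments of the unknown density. We remove these conditions and find exactly how much bias optimal selection can bear. For length-biased data, least-squares cross-validation is asymptotically optimal in probability for every bounded density with finite mean. The almost sure version of this statement is false, but it becomes true when one term is deleted from the criterion. For a nondecreasing weight function that is not bounded below by a multiple of the identity near zero, no bandwidth selector, and no other estimator, stays within a constant factor of the best bandwidth for all continuous densities on the unit interval.

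## 1 Introduction

In many sampling schemes large units are more likely to be recorded than small ones. Instead of a positive variable $X$ with density $f$, one observes a variable $Y$ with density

$$f_Y(y)=\frac{\omega(y)f(y)}{\mu},\qquad y>0,\qquad \mu=\int\omega f<\infty,$$

where $\omega>0$ is known. Length-biased data, $\omega(y)=y$, arise with fibres, renewal intervals and disease durations. Sampling by area or by volume leads to $\omega(y)=y^2$ or $y^3$.

Cox (1969) estimated the distribution of $X$ by weighting each observation by $1/\omega(Y_i)$, and Jones (1991) smoothed this estimate with a kernel. Guillamón, Navarro and Ruiz (1998) adapted to it the cross-validation criterion of Rudemo (1982) and Bowman (1984). Borrajo, González-Manteiga and Martínez-Miranda (2017) proposed rule-of-thumb and bootstrap selectors, compared them with cross-validation by simulation, and outlined an extension to general $\omega$.

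For direct data the benchmark is the theorem of Stone (1984), which strengthened work of Hall (1983). For every bounded density, the ratio of the integrated squared error of the cross-validated estimator to that of the best bandwidth tends to one almost surely. The closest result for biased data is due to Wu (1997), who proved optimality in this sense under regularity conditions.

The difficulty peculiar to size bias is that $\omega$ vanishes at the origin, so the weights may have infinite variance. The sharp minimax theory of Efromovich (2004) takes $\omega$ bounded away from zero. Borrajo et al. assume $E[1/X]<\infty$ and $E[Y^{-6}]<\infty$. This excludes the exponential and uniform densities, and also all six of their simulation models, read as densities on $(0,\infty)$. To our knowledge, no optimality theorem is available for weights of infinite variance.

We determine for which nondecreasing $\omega$ Stone's theorem survives. There are three regimes.

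| Weight function | Example | Optimality for all bounded $f$ |
|---|---|---|
| $\int_0^1 1/\omega<\infty$ | $y^p$, $p<1$ | Cross-validation is optimal almost surely. |
| $\int_0^1 1/\omega=\infty$ and $\liminf_{y\to0}\omega(y)/y>0$ | $y$ | Cross-validation is optimal in probability but not almost surely. Trimmed cross-validation is optimal almost surely. |
| $\liminf_{y\to0}\omega(y)/y=0$ | $y^p$, $p>1$ | No method is optimal, even up to a constant factor. |

Some of the ideas have precedents. Deleting extreme terms to restore a strong law goes back to Mori (1976), and Kouw, Krijthe and Loog (2019) studied the sensitivity of cross-validation to large weights. Van Es (1992) treated cross-validation for direct data from densities with jumps. Devroye and Lugosi (2000) proved an impossibility theorem of a different kind, for variable bandwidths.

Section 2 gives uniform expansions of the error and of the selection criteria. Section 3 contains the results on bandwidth selection. Sections 4 and 5 give conclusions and extensions, and the proofs are in the appendices.

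## 2 Theoretical developments

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from $f_Y$. Jones' estimator is

$$\hat f_h(y)=\sum_{i=1}^n w_iK_h(y-Y_i),\qquad w_i=\frac{\omega(Y_i)^{-1}}{\sum_j\omega(Y_j)^{-1}},$$

with $K_h=h^{-1}K(\cdot/h)$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, $R(K)=\|K\|^2$ and $\mathrm{ISE}(h)=\|\hat f_h-f\|^2$. We use the following hypotheses.

- (A.1) $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$, and $K(0)>0$.
- (A.2) $f$ is bounded, vanishes on $(-\infty,0]$, and $\mu<\infty$.
- (A.3) $\omega(y)\ge c\min(y,1)$ for some $c>0$ and all $y>0$.

The Epanechnikov kernel satisfies (A.1). For length-biased data (A.3) is automatic, and (A.2) asks only for a bounded density with finite mean.

Let $\hat f_{h,-i}$ be the estimator computed without $Y_i$, and let $\iota$ be the first index at which $w_i$ is largest. The cross-validation criterion of Guillamón et al. and our *trimmed* version are

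$$\mathrm{CV}(h)=\|\hat f_h\|^2-2\sum_{i=1}^n w_i\hat f_{h,-i}(Y_i),\qquad 
\mathrm{TCV}(h)=\|\hat f_h\|^2-2\sum_{i\ne\iota}w_i\hat f_{h,-i}(Y_i).$$

For length-biased data, trimming means that the smallest observation is not used as a validation point. It remains in the estimator.

Put $a_i=\mu/(n\omega(Y_i))$, $\theta=1/\sum_i a_i$, $Q=\sum_{i\neq\iota}a_i^2$ and $b_h=K_h*f-f$, and define

$$D(h)=\|b_h+a_\iota K_h(\cdot-Y_\iota)\|^2+\frac{R(K)Q}{h}.$$

This random function takes the place of the asymptotic mean integrated squared error. The observation of largest weight enters it together with the bias.

**Theorem 2.1.** *Under (A.1) to (A.3) there are random variables $c_n$, not depending on $h$, such that almost surely $c_n\to-\|f\|^2$, $\theta\to1$ and, uniformly in $h\in(0,\infty)$,*

$$\mathrm{ISE}(h)=D(h)\{1+o(1)\},\tag{1}$$

$$\mathrm{TCV}(h)=c_n+\mathrm{ISE}(h)\{1+o(1)\},\tag{2}$$

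$$\mathrm{CV}(h)=c_n+\mathrm{ISE}(h)\{1+o(1)\}-2\theta^2a_\iota(K_h*f)(Y_\iota).\tag{3}$$

The proof rests on an inequality of Hardy type. Any mass of $f$ near the origin is partly smoothed onto the negative half-line, and so it creates bias. At a bandwidth with small bias, each window near the origin therefore holds little mass. Under (A.3) this prevents any group of two or more observations from dominating the error.

## 3 Bandwidth selection

For a data-driven bandwidth $\hat h$ let

$$\mathcal R_n(\hat h)=\frac{\mathrm{ISE}(\hat h)}{\inf_{h>0}\mathrm{ISE}(h)}.$$

Let $\hat h_{\rm CV}$ and $\hat h_{\rm TCV}$ be any measurable minimisers of the two criteria over $(0,\infty)$, defined arbitrarily if there is none.

### 3.1 Cross-validation

**Theorem 3.1.** *Under (A.1) to (A.3), both minimisers exist for all large $n$ almost surely, and:*

1. *$\mathcal R_n(\hat h_{\rm TCV})\to1$ almost surely;*
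2. *$\mathcal R_n(\hat h_{\rm CV})\to1$ in probability;*
3. *$\mathcal R_n(\hat h_{\rm CV})\to1$ almost surely if $\int f/\omega<\infty$.*

The mode of convergence in part 2 cannot be improved.

**Theorem 3.2.** *Assume (A.1) and (A.3). Let $\omega$ be bounded on $(0,1]$, with $\int_0^1 1/\omega=\infty$. For all small $\beta>0$, the density proportional to $(1-y)_+\{2+\sin(\beta\log y)\}$, $y>0$, satisfies*

$$\limsup_{n\to\infty}\mathcal R_n(\hat h_{\rm CV})>1\quad\text{almost surely.}$$

### 3.2 Beyond length bias

Let $\mathcal D$ be the set of continuous densities on $\mathbb R$ that vanish outside $(0,1)$. With the supremum distance it is a complete metric space.

**Theorem 3.3.** *Assume (A.1), and let $\omega$ be nondecreasing with $\liminf_{y\to0}\omega(y)/y=0$. There is $\kappa>0$, depending only on $K$, with the following property. For every sequence of $L_2$-valued estimators $\check f_n$, there is a dense $G_\delta$ subset of $\mathcal D$ on which*

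$$\limsup_{n\to\infty}P_f\Big(\|\check f_n-f\|^2>A\inf_{h>0}\mathrm{ISE}(h)\Big)\ge\frac{\kappa}{\sqrt A}\qquad\text{for every }A\ge1.\tag{4}$$

*If $\check f_n$ is a symmetric function of the sample, then for these densities $\limsup_n\|\check f_n-f\|^2/\inf_h\mathrm{ISE}(h)=\infty$ almost surely.*

The choice $\check f_n=\hat f_{\hat h}$ covers every bandwidth selector, including plug-in and bootstrap rules.

For nondecreasing $\omega$, condition (A.3) is equivalent to $\liminf_{y\to0}\omega(y)/y>0$. It follows from $\int_0^11/\omega<\infty$, because $y/\omega(y)\le\int_0^y1/\omega$. The three theorems therefore give the classification in the introduction.

**Corollary 3.4.** *Assume (A.1), and let $\omega$ be nondecreasing. The following are equivalent.*

1. *$\liminf_{y\to0}\omega(y)/y>0$.*
2. *For every $f$ satisfying (A.2), $\mathcal R_n(\hat h_{\rm CV})\to1$ in probability.*
3. *For every $f$ satisfying (A.2), $\mathcal R_n(\hat h_{\rm TCV})\to1$ almost surely.*
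4. *There is a selector $\hat h$ such that, for each $f\in\mathcal D$, $P_f(\mathcal R_n(\hat h)>A_f)\to0$ for some finite $A_f$.*

*Moreover, $\mathcal R_n(\hat h_{\rm CV})\to1$ almost surely for every $f$ satisfying (A.2) if and only if $\int_0^11/\omega<\infty$.*

### 3.3 Densities that are positive at the origin

If $\omega(y)=y$ and $f(0+)>0$, the constant $E[1/X]$ in the usual formula for the optimal bandwidth is infinite. The following result replaces that formula. Put $S(K)=2\int_0^1(\int_x^1K)^2dx$.

**Corollary 3.5.** *Assume (A.1) and (A.2), with $\omega(y)=y$. Let $f$ be absolutely continuous on $(0,\infty)$, with $f'\in L_2(0,\infty)$ and $f(0+)>0$. Define*

$$h_n=\left(\frac{R(K)\,\mu\log n}{2S(K)f(0+)\,n}\right)^{1/2}.$$

*Then $\hat h_{\rm CV}/h_n$, $\hat h_{\rm TCV}/h_n$ and $\inf_h\mathrm{ISE}(h)/\{2S(K)f(0+)^2h_n\}$ tend to one in probability. If also $E[X^2]<\infty$, the rule-of-thumb $\hat h_{\rm RT}$ of Borrajo et al. has $\mathcal R_n(\hat h_{\rm RT})$ of exact order $(n/\log n)^{3/10}$ in probability.*

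## 4 Conclusions

Length bias is the most severe size bias under which the best bandwidth can be matched for all bounded densities. Whenever any method achieves this, trimmed cross-validation achieves it almost surely, with no tuning constant and no restriction on the range of bandwidths. For area-biased or volume-biased data, a guarantee of optimality requires further knowledge of the unknown density.

## 5 Further extensions

One such piece of knowledge is the following. Let $\omega(y)=y^p$ with $p>1$, let (A.2) hold, and suppose that $f(y)=O(y^{p-1})$ as $y\to0$. Then the bounds (5) below still hold. The only other use of (A.3) in proving Theorems 2.1 and 3.1 is in Lemma 6. That lemma is immediate on the event $u_\iota^2\le NL$, whose probability tends to one by Lemma 3(c). Both selectors are therefore optimal in probability for these densities.

Our results concern Jones' estimator, with the error integrated over the whole line. Boundary-corrected estimators do not satisfy Lemma 1(b), and the positive results make no claim about them.

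## Appendix A. Proof of Theorem 2.1

The constants $c,C>0$ may depend on $f$, $\omega$ and the kernels, but not on $n$ or $h$. The symbol $\asymp$ means equality up to such constants. Let $F$ be the distribution function of $f$.

Put $u(y)=\mu/\omega(y)$ and $u_i=u(Y_i)=na_i$. Inside expectations write $u=u(Y)$ and $v=\max(u,1)$. Then

$$E[u\varphi(Y)]=\int\varphi f,\qquad E[u^2\varphi(Y)]=\int\varphi\, uf.$$

By (A.3), $u(y)\le C_0\max(1,1/y)$. For $t>C_0$ the set $\{u>t\}$ lies in $(0,C_0/t)$, and on it $f_Y=f/u\le\|f\|_\infty/t$. Hence, for $0<s\le t$,

$$u(y)f(y)\le C(1+1/y),\qquad P(v>t)\le Ct^{-2},\qquad E[v^21_{\{s<v\le t\}}]\le C\{1+\log(t/s)\}.\tag{5}$$

The third bound follows from the second by integration by parts.

### Bias and local variance

Let $\phi_f$ be the characteristic function of $f$, and set

$$B(h)=\int\min(1,h^4t^4)|\phi_f(t)|^2dt,\qquad\lambda(h)=\sqrt{hB(h)}.$$

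The function $B$ is positive, continuous and nondecreasing, and $B(h)/h^4$ is nonincreasing. Thus

$$B(h)\ge c\min(1,h^4),\qquad k^{1/2}\lambda(h)\le\lambda(kh)\le k^{5/2}\lambda(h)\quad(k\ge1).\tag{6}$$

Let $\mathcal J$ be the class of bounded even Borel functions that vanish outside $[-2,2]$, and write $J_h=h^{-1}J(\cdot/h)$.

**Lemma 1.** *For all $h>0$:*

*(a) $\|b_h\|^2\asymp B(h)$.*

*(b) $F(h)\le C\lambda(h)$.*

*(c) If $J\in\mathcal J$, $\int J=0$ and $m$ is a finite measure, then*

$$\int(J_h*f)^2dm\le C\,\frac{B(h)}h\,\sup_xm([x-2h,x+2h]).$$

*In particular, $\|J_h*f\|_\infty^2\le CB(h)/h$.*

*Proof.* (a) The function $1-\phi_K(t)=\int(1-\cos tx)K(x)dx$ is positive for $t\ne0$, has order $t^2$ at zero, and tends to one at infinity. So it is $\asymp\min(1,t^2)$, and Plancherel's identity applies.

(b) Choose $\eta\in(0,1)$ with $\int_\eta^1K\ge1/4$. Since $f=0$ on the negative half-line,

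$$\sqrt h\,\|b_h\|\ge\int_{-h}^0b_h=\int f(y)\int_{y/h}^\infty K(x)\,dx\,dy\ge F(\eta h)/4.$$

By (a) and (6), $F(\eta h)\le C\lambda(\eta h)$.

(c) The Fourier transform of $J$ is bounded by $C\min(1,t^2)$, so $\|J_h*f\|^2\le CB(h)$. As in Goldenshluger and Lepski (2011), we use the fact that convolutions commute:

$$J_h*f=K_h*(J_h*f)-J_h*b_h.$$

With $G=|J_h*f|+|b_h|$, the Cauchy–Schwarz inequality gives $(J_h*f)^2(y)\le Ch^{-1}\int_{y-2h}^{y+2h}G^2$. Integrate against $m$ and use $\|G\|^2\le CB(h)$. ∎

**Lemma 2.** *For $t\ge1$, $h>0$ and every interval $I$ of length at most $8h$,*

$$E[u^21_{\{u\le t,\,Y\in I\}}]\le C\{t\lambda(h)\}^{0.1}.\tag{7}$$

*Consequently*

$$\Gamma_t(h):=E[u_1^2u_2^21_{\{u_1\le t,\,u_2\le t,\,|Y_1-Y_2|\le4h\}}]\le C\lambda(h)^{0.1}E[v^{2.1}1_{\{v\le t\}}].\tag{8}$$

*Proof.* Put $x=t\lambda(h)$. Suppose first that $x\le1$, and let $k=x^{-2/7}$. By Lemma 1(b) and (6), the part of $I$ in $(0,kh]$ contributes at most

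$$tF(kh)\le Ck^{5/2}x=Cx^{2/7}.$$

By (5), the rest of $I$ contributes at most $C(h+1/k)$. Since $\lambda(h)\le x\le1$, (6) gives $h\le C\lambda(h)^{2/5}\le Cx^{2/7}$. This proves (7) for $x\le1$.

Now let $x>1$. If $\lambda(h)\le1$, apply the first case at level $1/\lambda(h)$, and use (5) between this level and $t$. If $\lambda(h)>1$, use (5) between the levels $1$ and $t$. In both cases the bound is $C(1+\log x)\le Cx^{0.1}$.

For (8), symmetry lets us restrict to $u_2\le u_1$ at the cost of a factor 2. Condition on $Y_1$ and apply (7) at level $\max(u_1,1)$. ∎

### The largest weights

For $x\ge1$ let $L_x=E\min(v^2,x)$. This is a nondecreasing concave function with $1\le L_x\le C(1+\log x)$. From now on $N$ is the power of two with $N\le n<2N$, and

$$L=L_N,\qquad T_1=\sqrt N L^{1/3},\qquad T_2=\sqrt N L,$$

$$\varepsilon=E\big[v^2\min(v/\sqrt N,\sqrt N/v)^{0.1}\big],\qquad\delta_N=\varepsilon L^{-5/4}.$$

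Write $\tau(t)=E[u1_{\{u>t\}}]$. For $t=\ell\sqrt N$ with $\ell\ge1$, pointwise comparison of the integrands gives

$$\begin{gathered}
E[v^{2.1}1_{\{v\le t\}}]\le\varepsilon N^{0.05}\ell^{0.2},\qquad E[v^41_{\{v\le t\}}]\le\varepsilon N\ell^{2.1},\\
\tau(t)\le\varepsilon N^{-1/2}\ell^{-0.9},\qquad NP(v>t)\le\varepsilon\ell^{-1.9}.
\end{gathered}\tag{9}$$

**Lemma 3.**

*(a) We have $\varepsilon\le C$, $\varepsilon L^{-1/2}\to0$ and $\sum_N\delta_N<\infty$, where the sum is over powers of two.*

*(b) Almost surely, for all large $n$, none of $u_1,\dots,u_n$ exceeds $T_2$ and at most one exceeds $T_1$. Moreover,*

$$\min(u_\iota,T_1)=o(\sqrt{NL}),\qquad nQ=E[u^21_{\{u\le T_1\}}]+o(L)\asymp L.$$

*(c) $u_\iota/\sqrt{NL}\to0$ in probability, and almost surely if $Eu^2<\infty$.*

*Proof.* (a) Let $g_j=E[v^21_{\{2^j\le v^2<2^{j+1}\}}]$ and $s_j=1+g_0+\dots+g_j$. For $N=2^k$, (5) gives

$$g_j\le C,\qquad L\asymp s_k,\qquad s_j\le C(1+|j-k|)s_k,\qquad\varepsilon\le C\sum_jg_j2^{-|j-k|/20}\le C.$$

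Therefore

$$\sum_N\delta_N\le C\sum_jg_js_j^{-5/4}\sum_k(1+|j-k|)^{5/4}2^{-|j-k|/20}\le C\int_1^\infty x^{-5/4}dx<\infty.$$

Either $L\to\infty$, or $L$ is bounded and then $\varepsilon\to0$. In both cases $\varepsilon L^{-1/2}\to0$.

(c) The sequence $L$ is bounded exactly when $Eu^2<\infty$, and then $u_\iota=o(\sqrt n)$ almost surely. Otherwise (5) gives $P(u_\iota>\eta\sqrt{NL})\le C/(\eta^2L)\to0$ for every $\eta>0$.

(b) Consider the first $2N$ observations. By (9), some $u_i$ exceeds $T_2$ with probability at most $2\varepsilon L^{-1.9}$, and two exceed $T_1$ with probability at most $C\varepsilon^2L^{-3.8/3}$. Both bounds are $O(\delta_N)$, so the Borel–Cantelli lemma applies.

The bound on $\min(u_\iota,T_1)$ is clear if $L\to\infty$, and otherwise it follows from (c).

By Kolmogorov's inequality and (9), one of the first $2N$ centred partial sums of $u_i^21_{\{u_i\le T_1\}}$ exceeds $\eta NL$ in absolute value with probability at most $C\eta^{-2}\varepsilon L^{-1.3}$. This is summable over $N$. When at most one $u_i$ exceeds $T_1$,

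$$n^2Q=\sum_{i\le n}u_i^21_{\{u_i\le T_1\}}-u_\iota^21_{\{u_\iota\le T_1\}},$$

and the last term is $o(NL)$. Finally, $E[u^21_{\{u\le T_1\}}]$ equals $L+O(1+\log L)$ by (5), and it is eventually bounded away from zero. ∎

### Uniformity in the bandwidth

Let $h_0$ solve $N\lambda(h_0)^2=L$, and put

$$z=z(h)=\lambda(h)\sqrt{N/L},\qquad r(h)=B(h)+\frac L{Nh}=\frac{L}{Nh}(1+z^2).$$

By (6), $z\le(h/h_0)^{1/2}$ for $h\le h_0$, and $z\ge(h/h_0)^{1/2}$ for $h\ge h_0$. We obtain, for $0<p<2$,

$$\inf_hr(h)\ge cN^{-4/5},\qquad\int_0^\infty\frac{z^p}{1+z^2}\frac{dh}h\le C_p,\qquad\frac{\sqrt{B(h)/h}}{r(h)}=\sqrt{\frac NL}\,\frac z{1+z^2}.\tag{10}$$

For a function $Z$ of $h$, write

$$\mathcal I(Z)=\int_0^\infty\frac{|Z(h)|}{r(h)}\frac{dh}h.$$

If $Z$ is locally Lipschitz and $\dot Z(h)=hZ'(h)$, then

$$|Z(h)-Z(h_0)|\le2r(h)\,\mathcal I(\dot Z),\qquad|Z(h)|\le Cr(h)\{\mathcal I(Z)+\mathcal I(\dot Z)\}.\tag{11}$$

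The first bound holds because $r(s)\le2r(h)$ for $s$ between $h_0$ and $h$. For the second, average $|Z(h)|\le|Z(s)|+\int_h^{2h}|Z'|$ over $s\in[h,2h]$, where $r(s)\le16r(h)$.

If $J\in\mathcal J$ is Lipschitz, let $\dot J(x)=-J(x)-xJ'(x)$. Then $\dot J\in\mathcal J$ and $\int\dot J=0$. Each statistic to which we apply (11) is an integral of $J_h$ against a finite signed measure. Applying $h\,\partial/\partial h$ to it replaces $J$ by $\dot J$, for almost every $h$.

By Lemma 1(c) and (10), for $J\in\mathcal J$ with $\int J=0$,

$$\mathcal I\big(\|J_h*f\|_\infty\big)\le C\sqrt{N/L}.\tag{12}$$

For the rest of this appendix, the symbols $o(\cdot)$ and $O(\cdot)$ hold almost surely and uniformly in $h>0$.

### Quadratic terms

Define

$$U^J(h)=\sum_{i\ne j}a_ia_jJ_h(Y_i-Y_j)-2\sum_ia_i(J_h*f)(Y_i)+\langle J_h*f,f\rangle,$$

$$V_i(h)=a_i\Big\{\sum_{j\ne i}a_jK_h(Y_i-Y_j)-(K_h*f)(Y_i)\Big\}.$$

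**Lemma 4.** *For $J=K$ and $J=K*K$, $U^J(h)=o(r(h))$. Also $\max_i|V_i(h)|=o(r(h))$.*

*Proof.* Put $\bar u_i=u_i1_{\{u_i\le T_2\}}$ and $f_>=f1_{\{u>T_2\}}$, so that $\int f_>=\tau(T_2)$. The signed measures

$$\xi_i=\bar u_i\delta_{Y_i}-(f-f_>)\,dy$$

are independent and centred. For any $J\in\mathcal J$ let

$$\begin{aligned}
\bar U_n&=N^{-2}\sum_{i\ne j\le n}\int(J_h*\xi_j)\,d\xi_i,\\
\bar V_{n,i}&=N^{-2}\bar u_i\sum_{j\le n,\,j\ne i}(J_h*\xi_j)(Y_i),\\
\bar W_n&=N^{-1}\sum_{j\le n}\int(J_h*\xi_j)f_>.
\end{aligned}$$

These are martingales in $n$, the second one conditionally on $Y_i$. We use Doob's inequality, and bound a maximum of squares over $i$ by their sum. This gives

$$E\max_{n\le2N}\bar U_n^2+E\max_{i,n\le2N}\bar V_{n,i}^2\le CN^{-2}E[\bar u_1^2\bar u_2^2J_h(Y_1-Y_2)^2]\le\frac{C\,\Gamma_{T_2}(h)}{(Nh)^2}.$$

By (8) and (9),

$$\Gamma_{T_2}(h)\le C\varepsilon L^{1/4}z^{0.1}.\tag{13}$$

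Similarly, Cauchy–Schwarz, (7) and (9) give

$$E\max_{n\le2N}\bar W_n^2\le\frac{C\tau(T_2)^2}{Nh^2}\{T_2\lambda(h)\}^{0.1}\le\frac{C\varepsilon L^{1/4}z^{0.1}}{(Nh)^2}.$$

Let $Z(h)$ be any of $\max|\bar U_n|$, $\max|\bar V_{n,i}|$ and $\max|\bar W_n|$. We have shown that

$$E\left[\frac{Z(h)^2}{r(h)^2}\right]\le C\delta_N\frac{z^{0.1}}{(1+z^2)^2}.$$

Minkowski's integral inequality and (10) yield $E[\mathcal I(Z)^2]\le C\delta_N$. By Lemma 3(a), $\mathcal I(Z)\to0$ almost surely. Using this for both $J$ and $\dot J$, (11) shows that all three statistics are $o(r(h))$ when $J$ is Lipschitz.

By Lemma 3(b), eventually $u_i\delta_{Y_i}-f\,dy=\xi_i-f_>\,dy$ for all $i\le n$. Since $|J_h*f|\le C$ and $\sum_ia_i\to1$, expansion gives

$$|U^J|\le|\bar U_n|+2|\bar W_n|+\frac{C\tau(T_2)^2}h+\frac Cn,\qquad|V_i|\le|\bar V_{n,i}|+\frac{CT_2\tau(T_2)}{Nh}+\frac Cn,$$

with $J=K$ in the second bound. By (9) and Lemma 3(a), both $\tau(T_2)^2$ and $T_2\tau(T_2)/N$ are $o(L/N)$. By (10), $1/n=o(r(h))$. ∎

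### Linear terms

For bounded $\varphi$ let $\nu(\varphi)=\sum_{i\ne\iota}a_i\varphi(Y_i)-\int\varphi f$.

**Lemma 5.** *$\nu(K_h*b_h)=o(r(h))$ and $\nu(K_h*f)-\nu(K_{h_0}*f)=o(r(h))$.*

*Proof.* We show that $\mathcal I(\nu(J_h*f))\to0$ almost surely for each $J\in\mathcal J$ with $\int J=0$. The two claims then follow from (11). For the first, take $J=K*K-K$ and its $\dot J$. For the second, take $J=\dot K$.

Write $\varphi=J_h*f$ and, in this proof, $\bar u_i=u_i1_{\{u_i\le T_1\}}$. Let

$$Z(h)=N^{-1}\max_{n\le2N}\Big|\sum_{i\le n}\{\bar u_i\varphi(Y_i)-E[\bar u\varphi(Y)]\}\Big|.$$

When at most one $u_i$ exceeds $T_1$,

$$|\nu(\varphi)|\le Z(h)+\{\tau(T_1)+\min(u_\iota,T_1)/N\}\,\|\varphi\|_\infty.$$

By (9) and Lemma 3, the expression in braces is $o(\sqrt{L/N})$. So (12) disposes of the last term.

It remains to treat $Z$. For every $x$ we have $(E[\bar u^21_{\{|Y-x|\le2h\}}])^2\le\Gamma_{T_2}(h)$. Doob's inequality, the fourth moment of a centred sum and Lemma 1(c) therefore give

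$$EZ(h)^4\le\frac{C(E[\bar u^2\varphi(Y)^2])^2}{N^2}+\frac{CE[\bar u^4\varphi(Y)^4]}{N^3}\le C\Big(\frac{B(h)}{Nh}\Big)^2\Big\{\Gamma_{T_2}(h)+\frac{E\bar u^4}N\Big\}.$$

By (9), $E\bar u^4/N\le\varepsilon L^{0.7}$. With (10) and (13), this yields

$$E\left[\frac{Z(h)^4}{r(h)^4}\right]\le C\varepsilon L^{-1.3}\,\frac{z^4(1+z^{0.1})}{(1+z^2)^4}.$$

Minkowski's inequality and (10) give $E[\mathcal I(Z)^4]\le C\delta_N$. Hence $\mathcal I(Z)\to0$ almost surely. ∎

### The order of $D$

Put $\bar r(h)=r(h)+a_\iota^2/h$.

**Lemma 6.** *Almost surely, for all large $n$, $D(h)\asymp\bar r(h)$ uniformly in $h$.*

*Proof.* By Lemma 3(b), $Q\asymp L/N$. By Lemma 1(a) and the triangle inequality, it then suffices to prove that $a_\iota^2/h\le CD(h)$. We use a large constant $A_1$, and then a larger constant $A_2$.

*Case 1: $a_\iota\ge A_1h$.* Since $|b_h|\le\|f\|_\infty$, integration over $[Y_\iota-h,Y_\iota+h]$ gives

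$$\sqrt{D(h)}\ge a_\iota\sqrt{R(K)/h}-\|f\|_\infty\sqrt{2h}\ge\tfrac12a_\iota\sqrt{R(K)/h}.$$

*Case 2: $u_\iota^2\le A_2N$.* Here $a_\iota^2\le A_2L/N\le CQ$.

*Case 3: $a_\iota<A_1h$ and $u_\iota^2>A_2N$.* Here $Y_\iota\le C_0/u_\iota$, so

$$\frac{Y_\iota}h\le\frac{C_0A_1n}{u_\iota^2}\le\frac{2C_0A_1}{A_2}.$$

For large $A_2$ this implies $\int_{Y_\iota/h}^\infty K^2\ge R(K)/4$. On the negative half-line both $b_h$ and $K_h(\cdot-Y_\iota)$ are nonnegative. Integration over that half-line gives $D(h)\ge a_\iota^2R(K)/(4h)$. ∎

### End of the proof

Let $\tilde f_h=\sum_ia_iK_h(\cdot-Y_i)$, so that $\hat f_h=\theta\tilde f_h$. Expanding the square and using Lemmas 4 and 5,

$$\|\tilde f_h-f\|^2=D(h)+2\nu(K_h*b_h)+U^{K*K}(h)=D(h)+o(r(h)).$$

By (5), $Eu^{5/3}<\infty$. The Marcinkiewicz–Zygmund strong law and (10) give $\theta-1=o(n^{-2/5})=o(r(h)^{1/2})$. Now (1) follows from Lemma 6 and the identity $\hat f_h-f=\theta(\tilde f_h-f)+(\theta-1)f$.

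Next, we have exactly

$$w_i\hat f_{h,-i}(Y_i)=\theta^2\{V_i(h)+a_i(K_h*f)(Y_i)\}+w_i^2\hat f_{h,-i}(Y_i).\tag{14}$$

By the strong law and monotonicity, $\sum_iw_i1_{\{Y_i\le x\}}\to F(x)$ uniformly in $x$. In particular $\max_iw_i\to0$, and so $\hat f_{h,-i}(Y_i)\le2\hat f_h(Y_i)\le C+o(1)/h$. By Lemma 3(b), $\sum_ia_i^2=Q+a_\iota^2$ is at most $Ch\bar r(h)$, and it is also $O(N^{-1}\log^2N)$. Consequently

$$\sum_iw_i^2\hat f_{h,-i}(Y_i)=o(\bar r(h)).\tag{15}$$

The definitions of $U^K$, $V_i$ and $\nu$ give

$$\sum_{i\ne\iota}\{V_i(h)+a_i(K_h*f)(Y_i)\}=U^K(h)-V_\iota(h)+\langle\tilde f_h,f\rangle+\nu(K_h*f).$$

Combine this with (14), (15) and Lemmas 4 and 5 to obtain

$$\mathrm{TCV}(h)-\mathrm{ISE}(h)=-\|f\|^2+2\theta(1-\theta)\langle\tilde f_h,f\rangle-2\theta^2\nu(K_{h_0}*f)+o(\bar r(h)).$$

Here $\langle\tilde f_h,f\rangle=\|f\|^2+O(\bar r(h)^{1/2})$, and $\mathrm{ISE}(h)\asymp\bar r(h)$. Thus (2) holds with

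$$c_n=-\|f\|^2+2\theta(1-\theta)\|f\|^2-2\theta^2\nu(K_{h_0}*f).$$

Lemma 5 at $h=1$ and the strong law show that $\nu(K_{h_0}*f)\to0$, so $c_n\to-\|f\|^2$.

Finally, $\mathrm{CV}(h)=\mathrm{TCV}(h)-2w_\iota\hat f_{h,-\iota}(Y_\iota)$. Hence (3) follows from (2), (14), (15) and Lemma 4. ∎

## Appendix B. Proof of Theorem 3.1 and Corollary 3.5

*Theorem 3.1.* The observations are almost surely distinct. Both criteria are therefore continuous in $h$, tend to $+\infty$ as $h\to0$, and tend to $0$ as $h\to\infty$. Fix $h$ with $\|b_h\|<\|f\|$. By (1) and (2), $\mathrm{CV}(h)\le\mathrm{TCV}(h)<0$ for all large $n$, so the minimisers exist.

Part 1 is immediate from (2). For the other parts, (11) and (12) give

$$a_\iota|(K_h*f)(Y_\iota)-(K_{h_0}*f)(Y_\iota)|\le Ca_\iota\sqrt{N/L}\;r(h)\le C\frac{u_\iota}{\sqrt{NL}}\,\mathrm{ISE}(h).$$

By (3) there is then $c_n'$, not depending on $h$, such that uniformly in $h$

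$$\mathrm{CV}(h)=c_n'+\mathrm{ISE}(h)\{1+o(1)+O(u_\iota/\sqrt{NL})\}.$$

Since $Eu^2=\mu\int f/\omega$, parts 2 and 3 follow from Lemma 3(c). ∎

*Corollary 3.5.* Write $f=f(0+)1_{(0,\infty)}+G$, where $G$ is absolutely continuous on $\mathbb R$ and $G'\in L_2$. The step function has squared bias $S(K)f(0+)^2h$, while $\|K_h*G-G\|\le h\|G'\|$. So $\|b_h\|^2\sim S(K)f(0+)^2h$ as $h\to0$.

By Lemma 3,

$$nQ\sim\mu\int_{\mu/T_1}^\infty\frac{f(y)}y\,dy\sim\tfrac12\mu f(0+)\log n,\qquad a_\iota^2=o_P(Q).$$

Hence (1) gives, uniformly in $h$,

$$\mathrm{ISE}(h)=\Big\{\|b_h\|^2+\frac{R(K)\mu f(0+)\log n}{2nh}\Big\}\{1+o_P(1)\}.$$

By Lemma 1(a), $\|b_h\|$ is bounded away from zero when $h$ is. The minimum of the expression in braces is therefore asymptotic to $2S(K)f(0+)^2h_n$, and any sequence that attains it asymptotically satisfies $h/h_n\to1$. Theorem 3.1 gives the first assertions.

The rule-of-thumb is a constant multiple of $\hat\sigma(\sum_iw_i^2)^{1/5}$, where $\hat\sigma^2\to\mathrm{Var}(X)$. So $\hat h_{\rm RT}$ and its ISE both have exact order $(\log n/n)^{1/5}$ in probability. Dividing by $h_n$ gives the last assertion. ∎

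## Appendix C. Proof of Theorem 3.2

Take $\beta>0$ small enough that $\int_0^1K(y)y^{i\beta}dy\ne0$. Write $f(y)=(1-y)_+f_0(y)$, where

$$f_0(y)=c_1\{2+\sin(\beta\log y)\}1_{\{y>0\}}.$$

With $q=e^{-2\pi/\beta}$ we have $f_0(qy)=f_0(y)$. Since $|f'(y)|\le C/y$, we have $|b_h(y)|\le C\min(1,h/|y|)$. Together with Lemma 1(a) and (b), this shows that $B(h)\asymp h$ for $h\le1$.

*Two limit criteria.* For $\zeta>0$ and $x>0$ define

$$\Phi(x)=\|K_x*f_0-f_0+\zeta K_x\|^2,$$

$$\psi(x)=(K_x*f_0)(0)=c_1\Big\{1+\operatorname{Im}\Big(x^{i\beta}\int_0^1K(y)y^{i\beta}dy\Big)\Big\}.$$

By scaling,

$$\Phi(x)=x\Phi_0(x)+\zeta\Phi_1(x)+\zeta^2R(K)/x,$$

where $\Phi_0$ and $\Phi_1$ are trigonometric polynomials in $\beta\log x$ that do not depend on $\zeta$.

The function $\psi$ has countably many critical points. At each of them, $\Phi'(x)=0$ is a quadratic equation in $\zeta$ with nonzero leading coefficient. We can therefore fix $\zeta$ so that $\Phi'$ and $\psi'$ have no common zero. Then $\Phi$ and $\Phi-2\zeta\psi$ have no common minimiser on $(0,\infty)$.

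*One weight dominates infinitely often.* The hypothesis on $\omega$ gives $Eu^2=\infty$, that is, $\sum_jg_j=\infty$ in the notation of Lemma 3. For $A\ge1$, every integer $m$ with $1\le m<v^2/(AL_{v^2})$ satisfies $v^2>AmL_m$. Thus

$$\sum_mP(v^2>AmL_m)\ge E\Big[\frac{v^2}{AL_{v^2}}\Big]-1\ge\frac cA\sum_j\frac{g_j}{s_j}-1=\infty,$$

by the Abel–Dini theorem. By the second Borel–Cantelli lemma, almost surely $u_m^2/(mL_m)\to\infty$ along a subsequence. Fix such a sample path, on which also $u_m/m\to0$ and the conclusions of Appendix A hold.

For $m$ in the subsequence, let $s$ be the integer power of $q$ with $m\le u_m/(\zeta s)<m/q$. Consider the sample size $n=\lceil u_m/(\zeta s)\rceil$. Then $N\asymp m$ and $L\asymp L_m$, so eventually $u_m>T_1$, and $\iota=m$ by Lemma 3(b). Moreover,

$$s\to0,\qquad a_\iota/s\to\zeta,\qquad L/N=o(s^2),\qquad Y_\iota/s\le Cm/u_m^2\to0.$$

We have $f(sy)=(1-sy)_+f_0(y)$. Dominated convergence, (1) and (3) now give

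$$\frac{\mathrm{ISE}(sx)}s\to\Phi(x),\qquad\frac{\mathrm{CV}(sx)-c_n}s\to\Phi(x)-2\zeta\psi(x),\tag{16}$$

uniformly for $x$ in compact subsets of $(0,\infty)$.

*Conclusion.* Suppose that $\mathcal R_n(\hat h_{\rm CV})\to1$ along these sample sizes. Then $\bar r(\hat h_{\rm CV})=O(s)$. Since $\bar r(h)\ge c\min(h,1)+a_\iota^2/h$, the ratio $\hat h_{\rm CV}/s$ stays in a compact subset of $(0,\infty)$. By (16), any of its limit points minimises both $\Phi$ and $\Phi-2\zeta\psi$. This contradicts the choice of $\zeta$. As $\mathcal R_n\ge1$ always, the theorem follows. ∎

## Appendix D. Proof of Theorem 3.3

We construct two densities that cannot be told apart, each of which is fitted very well by its own bandwidth. A category argument then produces a single bad density.

*Intervals on which $\omega$ is small and almost constant.* Fix $k\ge1$ and put $\varrho=1+1/k$. Choose $t<1/k$ with $t>2k(k+1)\omega(t)$. The sets

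$$\{0<y\le t:\ \varrho^{-j-1}<\omega(y)/\omega(t)\le\varrho^{-j}\},\qquad j\ge0,$$

are intervals that cover $(0,t]$. Since $\sum_j\varrho^{-j}=k+1$, one of them has length greater than $2k\varrho^{-j}\omega(t)$. Denote its closed middle half by $I_k=[y_k-2\ell,y_k+2\ell]$, and put $\omega_k=\omega(y_k)$. As $k\to\infty$,

$$I_k\subset(0,1/k),\qquad\sup_{I_k}\omega\big/\inf_{I_k}\omega\to1,\qquad\omega_k/\ell\to0.$$

*Two alternatives.* Let $g\in\mathcal D$ be Lipschitz and vanish near zero. Such densities are dense in $\mathcal D$. Put $\mu_g=\int\omega g$ and

$$\eta=\max\{\ell^{1/3},(\omega_k/\ell)^{1/2}\},\qquad m=\eta\ell,\qquad n=\Big\lfloor\frac{\mu_g}{m\omega_k}\Big\rfloor,\qquad d=\frac m{\sqrt\ell}.$$

Then $\eta\to0$, $\ell/\eta^2\to0$, $n\to\infty$ and $nm^2\to\infty$. It follows that $\ell$, $m$ and $(n\ell)^{-1/2}$ are all $o(d)$. Define

$$f_j=(1-m)g+mK_{j\ell}(\cdot-y_k),\qquad j=1,2.$$

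For large $k$ these belong to $\mathcal D$, and they converge uniformly to $g$. Also

$$\|f_1-f_2\|=2\Delta d,\qquad\Delta=\tfrac12\|K-K_2\|>0.$$

Fix $\rho_0\in(0,1)$ such that $K\ge K(0)/2$ on $[-\rho_0,\rho_0]$ and $2\rho_0\|K'\|\le\Delta$. Given $A\ge1$, put $\rho=\rho_0/\sqrt A$.

Let $\Pi$ be the following law of a sample of size $n$. One observation $Y^\dagger$, placed at a uniformly chosen index, is uniform on $[y_k-\rho\ell,y_k+\rho\ell]$. The others are i.i.d. with density $\omega g/\mu_g$, independently of $Y^\dagger$.

Under $f_j$, each observation falls in $I_k$ with probability $p_j\sim1/n$. Given that it does, its density is at least $\{1+o(1)\}K(0)/(4\ell)$ on $[y_k-\rho\ell,y_k+\rho\ell]$. Given that it does not, its density is $\omega g/\mu_g$. Since $np_j(1-p_j)^{n-1}\to e^{-1}$, we have for large $k$, as an inequality between measures,

$$P_{f_j}\ge\frac{\rho K(0)}6\,\Pi,\qquad j=1,2.\tag{17}$$

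*Each alternative has a very good bandwidth.* Under $\Pi$,

$$\hat f_h=(1-w)\hat g_h+wK_h(\cdot-Y^\dagger),$$

where $w$ is the weight of $Y^\dagger$ and $\hat g_h$ is Jones' estimator from the other observations. By the law of large numbers, $w/m\to1$ in probability.

The function $1/\omega$ is bounded on the support of $g$, and $g$ is Lipschitz. The usual bias and variance bounds therefore give

$$\|\hat g_{j\ell}-g\|=O_P\big(\ell+(n\ell)^{-1/2}\big)=o_P(d).$$

Using also $\|K_h(\cdot-a)-K_h\|\le|a|h^{-3/2}\|K'\|$, we obtain

$$\|\hat f_{j\ell}-f_j\|\le\{\rho\|K'\|+o_P(1)\}\,d.$$

Thus, with $\Pi$-probability tending to one,

$$\inf_h\|\hat f_h-f_j\|<\Delta d/\sqrt A\qquad\text{for both }j=1,2.$$

On the other hand, the triangle inequality shows that for some $j=j(k)$, $\|\check f_n-f_j\|\ge\Delta d$ with $\Pi$-probability at least $1/2$. By (17), for this $j$ and large $k$,

$$P_{f_j}\Big(\|\check f_n-f_j\|^2>A\inf_h\|\hat f_h-f_j\|^2\Big)>\frac{\kappa_1}{\sqrt A},\qquad\kappa_1=\frac{\rho_0K(0)}{13}.\tag{18}$$

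*The category argument.* For integers $A,M\ge1$, let $\mathcal O_{A,M}$ be the set of $f\in\mathcal D$ such that (18), with $f$ in place of $f_j$, holds for some $n\ge M$. We have just shown that this set is dense.

It is also open. For a fixed sample, $\|\check f_n-f\|$ and $\inf_h\|\hat f_h-f\|$ are continuous in $f\in\mathcal D$. The law of the sample is continuous in total variation, because $\omega$ is bounded on $(0,1)$. By Fatou's lemma, the probability in (18) is lower semicontinuous in $f$.

By Baire's theorem, $\bigcap_{A,M}\mathcal O_{A,M}$ is a dense $G_\delta$ set. On it, (4) holds for all real $A\ge1$ with $\kappa=\kappa_1/\sqrt2$.

Finally, (4) implies that, for each $A$, the event in (4) occurs for infinitely many $n$ with positive probability. If the estimators are symmetric, this last event is invariant under finite permutations of $Y_1,Y_2,\dots$. By the Hewitt–Savage law its probability is one. Letting $A\to\infty$ completes the proof. ∎
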